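# Inventory Control and Pricing with Forward-Looking Customers: Optimal Mechanisms under Increasing Hazard Rates and a Common Waiting Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a firm that sells one product over an infinite horizon, replenishes with zero lead time and maximizes long-run average profit. Holding cost is convex. Ordering cost is linear plus a bounded concave term, such as a fixed cost. Customers arrive at random, are privately informed of their independent values and their arrival dates, and can postpone buying at a common, known waiting cost. We find the optimal selling mechanism when the value distribution has a nondecreasing hazard rate. With Poisson arrivals and a fixed ordering cost it is a posted-price $(s,S,p)$ policy that compensates backlogged buyers for their wait. With independent, identically distributed cohorts, and orders placed after each cohort has bid, it is an inventory-dependent auction. In both cases no customer gains by postponing, and the firm earns exactly what it could earn from myopic customers. The policy can induce waiting when the hazard rate condition fails. We also give conditions, including log-concave demand, under which the Chen–Simchi-Levi policy for additive demand offers no gain from waiting.

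## 1 Introduction

A firm that replenishes in batches has good reason to move its price over the replenishment cycle. Just after a delivery, a sale saves holding cost. Around a stockout, a sale creates a long backorder. Just before the next delivery, a backorder is cheap again. Customers who watch prices can learn this pattern. A policy designed on the assumption that they buy at once or never may then lose the demand it was designed for.

The basic results on pricing with a fixed ordering cost are those of Chen and Simchi-Levi [5, 6, 7]. In [6] they establish the optimality of a stationary $(s,S,p)$ policy over an infinite horizon. Van Ryzin and Vulcano [15], without a fixed cost, and Huh and Janakiraman [11], with one, replace the posted price by an auction. In these models a customer who does not buy on arrival is gone.

When customers can wait, the answer often changes. Aviv and Pazgal [1] show that ignoring such behavior can be costly for a seasonal product. Gallien [10] and Board and Skrzypacz [2] derive optimal mechanisms for selling a fixed stock, and Chen and Farias [8] restrict the price process so that waiting does not pay. Che and Choi [4] solve a model with a common waiting cost in which both buyers and goods arrive exogenously. Their seller keeps buyers in a queue provisionally and later removes some of them unserved.

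The closest work is that of Chen and Shi [9], who combine forward-looking customers with a fixed ordering cost and zero lead time. They find the optimal mechanism for a deterministic flow of infinitesimal customers. For random arrivals they obtain a policy that is asymptotically optimal. Their waiting cost may depend on the customer's value, while ours may not.

In this paper we solve the problem with random arrivals exactly, for a common waiting cost. Randomness creates an option on each side of the market. A customer can wait, buy if the price falls, and walk away otherwise. The firm can keep a customer undecided until it sees whether enough others arrive to share the fixed cost. We show that under stationary data and the average profit criterion the firm's option is never worth its cost. If the hazard rate of values is nondecreasing, the customer's option is not worth its cost either. The optimal policy for myopic customers is then optimal among all mechanisms (Theorems 5.1 and 6.1). The result allows any cohort size distribution with finite mean, and it extends from a fixed cost to piecewise linear concave ordering costs of the kind studied by Porteus [14].

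Both options are controlled by one inequality, Theorem 3.1. It says that the expected *downward* movement of the marginal value of inventory in one period is at most the waiting cost. The value function is not concave, and its slope may oscillate. We do not use $k$-concavity. Instead we compare the upward variation that the backlog cost adds to the slope with the variation that optimal selling removes. The second step is a discrete analogue of the variation diminishing property of Lax's formula [12] for scalar conservation laws.

Section 2 describes the model. Section 3 analyzes the problem with myopic customers and proves the inequality. Section 4 bounds the profit of every mechanism. Sections 5 and 6 attain the bound under periodic and continuous review. Section 7 returns to the additive demand model of [6], and Section 8 discusses the limits of the results.

## 2 The Model

The firm starts with no stock. In period $t=1,2,\ldots$ a cohort of $n_t$ customers arrives, each wanting one unit.

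**Assumption 1** *The sizes $n_t$ are independent and identically distributed with $0<E\{n_t\}<\infty$. Values are private, and independent of each other and of the sizes. Their common distribution $F$ has a finite mean and a continuous positive density on its support $(\underline v,\bar v)\subseteq(0,\infty)$. The virtual value*
$$J(v):=v-\frac{1-F(v)}{F'(v)}$$
*is strictly increasing.*

After the cohort arrives, the customers present may communicate with the firm. The firm then orders $q_t\ge0$ units, receives them at once, and makes deliveries. It pays $cq_t+K(q_t)$ for the order and $h(I_t)$ on the stock $I_t\ge0$ that remains. All quantities are integers.

**Assumption 2** *We have $c\ge0$. The function $K$ is concave, nondecreasing and bounded, with $K(0)=0$. The function $h$ is convex, with $h(0)=0<h(1)$.*

In particular $K$ is subadditive. Let $k:=\sup K$, and fix an integer $B\ge1$ with $h(B)\ge k$. The **fixed cost** case is $K(q)=k$ for all $q>0$.

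A customer who has not been served may leave for good or stay. Staying costs her $w>0$ per period, whether or not she has contacted the firm and whether or not she is eventually served. The payoff of customer $i$ is
$$v_ia_i-\pi_i-w\ell_i,$$
where $a_i\in\{0,1\}$ indicates delivery, $\pi_i$ is her net payment and $\ell_i$ is the time she stays. She knows her arrival date $t_i$, and the firm does not observe it.

A **mechanism** is any set of rules, to which the firm commits, that turns messages into orders, deliveries, payments and announcements, together with a Bayes–Nash equilibrium among the customers. The rules may be randomized and history dependent. A customer can always leave on arrival with payoff zero. Events up to period $t$ are independent of later cohorts, and the total absolute payment and total waiting time of each cohort have finite means.

We book each customer's payment, and the variable cost of her unit, at her arrival date. This prevents the firm from counting loans from customers as profit. Let
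$$\Pi_T:=E\Big\{\sum_{i:\,t_i\le T}(\pi_i-ca_i)-\sum_{t\le T}\big(K(q_t)+h(I_t)\big)\Big\}.\tag{1}$$
The firm maximizes $\limsup_{T\to\infty}\Pi_T/T$.

Assumptions 1 and 2 are in force through Section 6. The next one is used only where stated.

**Assumption 3** *The hazard rate $F'/(1-F)$ is nondecreasing.*

Define the monopoly price for marginal cost $c+m$ by
$$P(m):=\inf\{v\in(\underline v,\bar v):J(v)-c>m\},\qquad \inf\emptyset:=\bar v .$$
Under Assumption 3 the function $J(v)-v$ is nondecreasing, so
$$0\le P(m')-P(m)\le m'-m\quad\text{for } m\le m'.\tag{2}$$
This is the familiar bound on cost pass-through; see Bulow and Pfleiderer [3].

We call $\xi_i:=J(v_i)-c$ the **score** of customer $i$, and identify a group of customers with the multiset of their scores. For such a multiset $C$, let $\xi(C)$ be its sum and $r_C(d)$ the sum of its $d$ largest elements. The function $r_C$ is concave on $\{0,\ldots,|C|\}$. The cohort of period $t$ is $C_t$, and inside an expectation $C$ denotes a random cohort. Since $F$ has a finite mean,
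$$\rho:=E\Big\{\sum_{i\in C}|\xi_i|\Big\}<\infty .$$
Finally, we write $\Delta a(z):=a(z)-a(z-1)$.

## 3 Preliminaries

Consider a planner who observes the scores, accepts or rejects each customer on arrival, and collects the scores of those accepted. Let $z$ be the stock net of accepted customers who are still waiting. The holding and waiting cost per period is $G(z):=h(z^+)+wz^-$. The optimality equations are
$$V(z,C)=\max_{0\le d\le|C|}\{r_C(d)+\phi(z-d)\},\tag{3}$$
$$f(z)=-G(z)-g+E\{V(z,C)\},\tag{4}$$
$$\phi(x)=\max_{y\ge x}\{f(y)-K(y-x)\}.\tag{5}$$
Here $\phi$ and $f$ are the relative values before and after ordering, and $g$ is the average profit. We solve these equations by the usual vanishing discount argument, with bounds in the manner of Veinott [16].

**Lemma 1** *Equations (3)–(5) have a solution with $g\ge0$ and the following properties.*

*(a) $\phi(x)\ge\phi(y)-K(y-x)$ for $x\le y$.*

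*(b) On $\{z\le0\}$, $\phi$ is nondecreasing and convex, and $\Delta f\ge w$.*

*(c) $\phi(z)=f(z)$ for $z\ge0$. For $x\le0$ the maximum in (5) is attained in $\{x\}\cup\{0,\ldots,B\}$.*

**Proof.** Let $\mathcal K$ be the set of functions that satisfy (a) and are nondecreasing and convex on $\{z\le0\}$. Such a function lies between $\phi(0)-k$ and $\phi(0)$ on $\{z\le 0\}$. Fix $\gamma\in[1/2,1)$. Given $\phi\in\mathcal K$, define $V$ by (3), put $f=-G+\gamma E\{V\}$, and let $\mathcal T\phi$ be the right side of (5).

On $\{z\le0\}$ each $V(\cdot,C)$ is a maximum of nondecreasing convex functions. Hence $f$ is convex there, with $\Delta f\ge w$. By (a), $V(y,C)-V(z,C)\le K(y-z)$ for $z\le y$, and so
$$f(y)-f(z)\le K(y-z)-h(y)+h(z)\quad\text{for }0\le z\le y.\tag{6}$$
It follows that $\mathcal T\phi=f$ on $\{z\ge0\}$, and that $f(y)\le f(0)$ for $y\ge B$. For $x\le y\le0$ the function $f(y)-K(y-x)$ is convex in $y$, so it is largest at $y=x$ or $y=0$. Therefore
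$$\mathcal T\phi(x)=\max\Big\{f(x),\ \max_{0\le y\le B}\big(f(y)-K(y-x)\big)\Big\}\quad\text{for }x\le0,$$
which is nondecreasing and convex in $x$. Subadditivity of $K$ gives (a) for $\mathcal T\phi$. Thus $\mathcal T$ maps $\mathcal K$ into itself.

For every $B'\ge B$, the map $\mathcal T$ is a $\gamma$-contraction in the supremum norm on $\{z\le B'\}$. Its iterates starting from zero converge to a fixed point $\phi_\gamma\in\mathcal K$. By induction along the iterates, $\phi_\gamma(0)\ge0$ and $(1-\gamma)\phi_\gamma\le\rho$.

Let $\theta=\Pr(n_t\ge1)$. Accepting one customer from each nonempty cohort shows that, for $z\ge1$,
$$\phi_\gamma(z)\ge-h(z)+\gamma\big((1-\theta)\phi_\gamma(z)+\theta\phi_\gamma(z-1)-\rho\big).$$
Hence $\gamma\theta\Delta\phi_\gamma(z)\ge-h(z)-2\rho$. Also $\Delta\phi_\gamma\le k$ by (a). The functions $\phi_\gamma-\phi_\gamma(0)$ are therefore bounded on each set $\{z\le B'\}$, uniformly in $\gamma$.

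Choose $\gamma\uparrow1$ along a sequence for which these functions converge pointwise and $(1-\gamma)\phi_\gamma(0)$ converges to some $g\ge0$. Dominated convergence gives (3) and (4). Equation (5) and properties (a)–(c) pass to the limit, because each maximum is attained in a finite set that does not depend on $\gamma$. ∎

Fix such a solution, and define
$$\mu(z):=\Delta\phi(z),\qquad u(z,C):=V(z,C)-V(z-1,C),\qquad e(z):=\phi(z)-f(z)\ge0 .$$
The first two are the marginal values of inventory before and after a cohort is seen. We call $z$ a **resting level** if $e(z)=0$.

Let $d(z,C)$ be the smallest maximizer in (3). Let $Y(x)=x$ for $x\ge0$. For $x<0$, let $Y(x)$ be the largest maximizer of (5) in $\{x\}\cup\{0,\ldots,B\}$. The planner's policy sells $d(z,C)$ units and then orders up to
$$z'=Y(z-d(z,C)),$$
which is a resting level.

As $x\to-\infty$, $f(x)\to-\infty$ while $\phi(x)$ stays bounded. Hence $Y(x)\ge0$ for all sufficiently negative $x$, and starting from zero the policy visits finitely many levels. In the fixed cost case, Lemma 1(b) shows that $Y$ is an $(s,S)$ rule. Here $S$ is the largest maximizer of $f$ on $\{0,\ldots,B\}$, and $s=\max\{x<0:f(x)\le f(S)-k\}$.

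**Lemma 2** *Fix $C$, and write $x(z)=z-d(z,C)$ and $u(z)=u(z,C)$.*

*(a) $x(z)$ is nondecreasing.*

*(b) $\mu(x(z-1)+1)\le u(z)\le\mu(x(z))$.*

*(c) $u(z)\le\mu(z')$, where $z'=Y(x(z))$.*

**Proof.** Part (a) is the integer counterpart of Lemma 6 in [6]. Let $d=d(z,C)$ and $d'=d(z+1,C)$, and suppose that $d'\ge d+2$. Selling $d'-1$ units at $z$ and $d+1$ units at $z+1$ exchanges the two remaining levels. By concavity of $r_C$, this does not reduce the sum of the two objectives. So $d+1$ is optimal at $z+1$, contrary to the choice of $d'$.

For (b), use the quantity $d(z-1,C)$ at level $z$, and the quantity $d(z,C)$ at level $z-1$.

For (c), let $x=x(z)$. Then $\phi(x)=\phi(z')-K(z'-x)$, while $\phi(x-1)\ge\phi(z'-1)-K(z'-x)$ by Lemma 1(a). Hence $\mu(x)\le\mu(z')$, and (b) applies. ∎

For a sequence $a$ on the integers, define its accumulated rise by
$$A_a(z):=\begin{cases}a(z),&z\le0,\\ a(0)+\sum_{j=1}^z(\Delta a(j))^+,&z\ge1.\end{cases}$$
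The next lemma says that selling reduces this quantity by at least the amount by which it lowers the marginal value.

**Lemma 3** *For every $C$ and every $z\ge1$, with $u=u(\cdot,C)$,*
$$A_u(z)+(\mu(z)-u(z))^+\le A_\mu(z).\tag{7}$$

**Proof.** Write $A=A_\mu$. By Lemma 1(b), $\mu$ is nondecreasing on $\{z\le0\}$. Thus $A$ is nondecreasing, and $A-\mu$ is nonnegative and nondecreasing.

Put $u_j=u(j)$ and $x_j=x(j)$ for $0\le j\le z$, and append $u_{z+1}=\mu(z)$ and $x_{z+1}=z$. By Lemma 2, the sequence $x_j$ is nondecreasing and $u_j\le\mu(x_j)$ for all $0\le j\le z+1$.

Partition $\{0,\ldots,z+1\}$ into maximal consecutive blocks $[a_1,b_1],\ldots,[a_m,b_m]$ on which $u_j$ is strictly increasing, allowing singletons. The left side of (7) equals
$$u_{b_1}+\sum_{i=2}^m(u_{b_i}-u_{a_i}).$$
The first term is at most $A(x_{b_1})$. We claim that each later block $[a,b]$ satisfies
$$u_b-u_a\le A(x_b)-A(x_{a-1}).\tag{8}$$

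This is clear if $a=b$. Let $a<b$. We first check that $x_{a-1}<x_b$. If $b=z+1$, then $x_{a-1}\le a-1<z=x_b$. If $b\le z$ and $x_{a-1}=x_b$, then $V(j,C)=r_C(j-x_b)+\phi(x_b)$ for $a-1\le j\le b$. This is concave in $j$, which contradicts $u_a<u_b$.

Therefore $x_{a-1}+1\le x_b$, and Lemma 2(b) gives
$$u_b-u_a\le\mu(x_b)-\mu(x_{a-1}+1)\le A(x_b)-A(x_{a-1}+1)\le A(x_b)-A(x_{a-1}).$$
This proves (8). Since $a_i-1=b_{i-1}$, the bounds telescope to $A(x_{z+1})=A(z)$. ∎

**Theorem 3.1** *For every integer $z$,*
$$E\{(\mu(z)-u(z,C))^+\}\le w+\Delta e(z),\tag{9}$$
*with equality when $z\le0$. In particular, the left side is at most $w$ at every resting level.*

**Proof.** Let $\bar u(z)=E\{u(z,C)\}$. Taking differences in (4) gives
$$\mu(z)=\bar u(z)-\Delta G(z)+\Delta e(z).\tag{10}$$

*Case 1: $z\le0$.* Lemmas 2(b) and 1(b) give $u(z,C)\le\mu(x(z))\le\mu(z)$ for every $C$. Since $\Delta G(z)=-w$, equation (10) is (9) with equality.

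*Case 2: $z\ge1$.* The function $e$ is nonnegative and vanishes on $\{z\ge0\}$. So (10) gives $\mu(0)\le\bar u(0)+w$, and $\mu(j)=\bar u(j)-\Delta h(j)$ for $j\ge1$. As $\Delta h$ is nonnegative and nondecreasing,
$$\begin{aligned}
A_\mu(z)&=\max\{\mu(0),\mu(1)\}+\sum_{j=2}^z(\Delta\mu(j))^+\\
&\le w+\max\{\bar u(0),\bar u(1)\}+\sum_{j=2}^z(\Delta\bar u(j))^+\\
&\le w+E\{A_{u(\cdot,C)}(z)\},
\end{aligned}$$
where the last step is Jensen's inequality. All terms are finite, by Lemma 2(b) and the boundedness of $\mu$ on $\{j\le z\}$. Taking expectations in (7) and combining the two inequalities proves (9), since $\Delta e(z)=0$.

Finally, at a resting level $\Delta e(z)=-e(z-1)\le0$. ∎

The argument is a balance. Each period's costs add at most $w$ to the accumulated rise of the marginal value, and any fall in the marginal value uses up at least as much of that rise. In a stationary infinite horizon problem the same function $\phi$ appears at both ends of the period, so no more than $w$ can be used up in expectation.

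## 4 Bounds

We now let the planner postpone decisions. The state consists of the stock $I\ge0$ and a pool $W$ of customers, each of whom costs $w$ per period and may later be served or dismissed. Stock and pool may be held at the same time. The value of deciding about the whole pool immediately is $V(I,W)$. The next lemma shows that this value cannot be improved.

**Lemma 4** *Let $I\ge0$, and let $X$ and $W$ be finite multisets.*

*(a) Suppose that the planner orders $q$ units, serves $D\subseteq X$ and retains $W'\subseteq X\setminus D$. Then*
$$\xi(D)-K(q)+V(I+q-|D|,W')\le V(I,X).$$

*(b) $E\{V(I,W\cup C)\}\le V(I,W)+g+h(I)+w|W|$.*

**Proof.** For any $D'\subseteq W'$, Lemma 1(a) gives
$$\xi(D)+\xi(D')-K(q)+\phi(I+q-|D|-|D'|)\le\xi(D\cup D')+\phi(I-|D\cup D'|)\le V(I,X).$$
Maximizing over $D'$ proves (a).

For (b), let $n=|W|$. Separating the $j$ units that go to the pool, we obtain
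$$\begin{aligned}
V(I,W\cup C)&=\max_{0\le j\le n}\{r_W(j)+V(I-j,C)\}\\
&\le V(I,W)+\max_{0\le j\le n}\{V(I-j,C)-\phi(I-j)\}\\
&\le V(I,W)+V(I,C)-\phi(I)+\sum_{z=I-n+1}^{I}(\mu(z)-u(z,C))^+ .
\end{aligned}$$
Since $e(I)=0$, equation (4) gives $E\{V(I,C)\}-\phi(I)=g+h(I)$. By Theorem 3.1, the last sum has mean at most $wn+e(I)-e(I-n)\le wn$. ∎

We state the resulting bound for a random horizon, as this is needed in Section 6. Let $(\mathcal F_t)_{t\ge0}$ be a filtration such that $C_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. A **plan** is an adapted sequence of orders $q_t$, served sets $D_t$ and retained pools $W_t$, with
$$I_t=I_{t-1}+q_t-|D_t|\ge0,\qquad I_{-1}=0 .$$
The sets $D_t$ and $W_t$ are disjoint parts of $W_{t-1}\cup C_t$. Period 0 has no customers. Let
$$M:=k+\phi(0)-\inf_{z\le B}\phi(z)<\infty .$$

**Proposition 1** *For every plan and every stopping time $N$ with finite mean,*
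$$E\Big\{\sum_{t=0}^N\big(\xi(D_t)-K(q_t)\big)-\sum_{t=0}^{N-1}\big(h(I_t)+w|W_t|\big)+\sum_{i\in W_N}\xi_i^+\Big\}\le gE\{N\}+M.\tag{11}$$

**Proof.** Suppose first that $I_t\le B$ for all $t$, and let $\Phi_t=V(I_t,W_t)$. By Lemma 4,
$$\sum_{j=0}^t\big(\xi(D_j)-K(q_j)\big)-\sum_{j=0}^{t-1}\big(h(I_j)+w|W_j|\big)+\Phi_t-gt$$
is a supermartingale with initial value at most $\phi(0)$. Stop it at $\min\{N,T\}$ and let $T\to\infty$. The cost terms converge monotonically. The scores and $\Phi$ are dominated by a constant plus $\sum_{t\le N}\sum_{i\in C_t}|\xi_i|$, which is integrable by Wald's identity. Since
$$\Phi_N\ge\sum_{i\in W_N}\xi_i^++\inf_{z\le B}\phi(z),$$
we obtain (11) with $M-k$ in place of $M$.

For a general plan, keep $D_t$ and $W_t$ and replace the stock by
$$I'_t=\begin{cases}I_t,&I_t\le B,\\ (I'_{t-1}-|D_t|)^+,&I_t>B.\end{cases}$$
By induction $I'_t\le\min\{I_t,B\}$, and the implied orders $q'_t$ are nonnegative.

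Consider a maximal run of periods with $I_t>B$. Within the run, $q'_t>0$ implies $I'_t=0$. As $h(B)\ge k$, it follows that $K(q'_t)+h(I'_t)\le h(I_t)$ throughout the run. In the period after the run, $q'_t-q_t$ is at most the total that the original plan ordered during the run. By subadditivity, the extra cost in that period is at most the original ordering cost over the run. In all other periods the two plans agree.

Thus the cumulative ordering and holding cost through period $N-1$ does not increase, and the order in period $N$ costs at most $k$. The first part, applied to the modified plan, proves (11). ∎

The passage from payments to scores is Myerson's [13].

**Lemma 5** *In every mechanism,*
$$E\Big\{\sum_{i:\,t_i\le T}(\pi_i-ca_i)\Big\}\le E\Big\{\sum_{i:\,t_i\le T}(\xi_ia_i-w\ell_i)\Big\}.$$
*Equality holds if a customer's expected payoff tends to zero as her value tends to $\underline v$.*

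**Proof.** Condition on everything a customer knows on arrival apart from her value. This includes her arrival date and is independent of her value. Let $\alpha(v)$ be her probability of being served and $U(v)\ge0$ her expected payoff.

She can use the strategy of any other value $v'$, so $U(v)\ge U(v')+(v-v')\alpha(v')$. Hence $U$ is convex and $U(v)=U(\underline v+)+\int_{\underline v}^v\alpha$. By Fubini's theorem,
$$E\{U(v)\}=U(\underline v+)+E\{(v-J(v))\alpha(v)\}.$$
Her expected payment is therefore $E\{J(v)\alpha(v)\}-wE\{\ell\}-U(\underline v+)$. Summing over customers completes the proof. ∎

**Theorem 4.1** *Under Assumptions 1 and 2, every mechanism satisfies $\Pi_T\le gT+M$ for all $T$.*

**Proof.** A mechanism induces a plan in which $D_t$ is the set of customers served in period $t$. The pool $W_t$ consists of all unserved customers who stay, including those unknown to the firm. On every sample path,
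$$\sum_{i:\,t_i\le T}\xi_ia_i\le\sum_{t\le T}\xi(D_t)+\sum_{i\in W_T}\xi_i^+,\qquad \sum_{i:\,t_i\le T}\ell_i\ge\sum_{t<T}|W_t| .$$
Now apply Lemma 5, and then Proposition 1 with $N=T$. ∎

The proof does not use a customer's ability to conceal her arrival date. The bound therefore also holds when the firm observes arrivals, and when customers are myopic in the sense that they must decide on arrival.

## 5 Periodic Review Case

The planner's policy defines the following **inventory auction**. A period begins at net inventory level $z$. Any customer present who has not already won may submit one bid $b\in(\underline v,\bar v)$, even if she has bid and lost before. Let $C$ be the multiset of the numbers $J(b)-c$, and let $C_{-i}$ be $C$ without bidder $i$.

- The $d(z,C)$ highest bidders win, with ties broken at random.
- Winner $i$ pays $p_i=P(u(z,C_{-i}))$, and losers pay nothing.
- The firm orders up to $Y(z-d(z,C))$ and delivers to as many waiting winners as it can.
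- A winner who has not been served receives $w$ for each period she waits.

Waiting costs are reimbursed in the same way in [4]. The rules make no reference to arrival dates.

**Theorem 5.1** *Let Assumptions 1–3 hold.*

*(a) In the inventory auction it is an equilibrium for every customer to bid her value on arrival and to leave if she loses. This is a best response at every inventory level the auction can reach, even for a customer who is shown that level and all other current and past bids.*

*(b) In this equilibrium $\Pi_T=gT+O(1)$. The auction is therefore optimal among all mechanisms, and it earns the optimal average profit for myopic customers.*

*In the fixed cost case its orders follow a stationary $(s,S)$ policy.*

**Proof.** From (3),
$$V(z,C)=\max\{V(z,C_{-i}),\ J(b_i)-c+V(z-1,C_{-i})\}.$$
So bidder $i$ wins if $b_i>p_i$ and loses if $b_i<p_i$, and $p_i$ does not depend on her bid. Removing a losing bid leaves $r_C(d)$ unchanged for $d\le d(z,C)$ and does not raise it for larger $d$. Hence a losing bid does not affect the next inventory level.

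Next we check that winners are served. Suppose that at a resting level $z<0$ there were almost surely no sale. Then $E\{V(z,C)\}=\phi(z)=f(z)$, and (4) would give $g=-G(z)<0$. So each of the finitely many negative resting levels has a positive probability of a sale. An order follows within a bounded expected time, and every order clears the backlog. A winner's payoff is thus $v-p_i$, and a truthful bid earns $(v-p_i)^+$.

Now fix a customer with value $v$ who is present in period $t_0$, and let everyone else follow the stated strategy. Let $C_t$ and $z_t$ be the other customers' scores and the inventory levels that would occur without her. Until she wins, these are the actual levels, and her price in period $t$ is $p_t=P(u(z_{t-1},C_t))$. By Lemma 2(c), $u(z_{t-1},C_t)\le\mu(z_t)$. Let $\mathcal F_t$ be the history through $C_t$. Since $z_t$ is a resting level, (2) and Theorem 3.1 give
$$E\{(p_t-p_{t+1})^+\mid\mathcal F_t\}\le E\{(\mu(z_t)-u(z_t,C_{t+1}))^+\mid\mathcal F_t\}\le w.\tag{12}$$
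Because $(v-p_{t+1})^+\le(v-p_t)^++(p_t-p_{t+1})^+$, the process $(v-p_t)^+-w(t-t_0)$ is a supermartingale.

Under any strategy, let $\tau$ be the period in which she wins or leaves. If $E\{\tau\}=\infty$, her expected payoff is $-\infty$. Otherwise her payoff is at most $(v-p_\tau)^+-w(\tau-t_0)$. By optional stopping its conditional mean is at most $(v-p_{t_0})^+$, which is what an immediate truthful bid earns. This proves (a).

For (b), equilibrium payoffs lie between $0$ and $v-\underline v$, so Lemma 5 holds with equality. The expected waiting after period $T$ of customers who arrived by $T$ is bounded. Thus, with $d_t=d(z_{t-1},C_t)$,
$$\Pi_T=E\Big\{\sum_{t\le T}\big(r_{C_t}(d_t)-K(q_t)-G(z_t)\big)\Big\}+O(1).$$
Equations (3)–(5) give
$$E\{r_{C_t}(d_t)-K(q_t)+\phi(z_t)\mid z_{t-1}\}=\phi(z_{t-1})+G(z_{t-1})+g.\tag{13}$$
Summing over $t$, and recalling that $z_t$ takes finitely many values, we get $\Pi_T=gT+O(1)$. Theorem 4.1 and the remark after it complete the proof. ∎

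Assumption 3 entered only through (12). If the firm can verify arrival dates and allows bids only on arrival, the auction is optimal without it.

## 6 Continuous Review Case

Suppose now that customers arrive one at a time in a Poisson process. Choose the time unit so that its rate is one, and read $h$ and $w$ as cost rates. The firm and the customers may act at any time, without anticipating arrivals and with finitely many orders in a bounded interval. Profit $\Pi_T$ is defined as in (1), with holding cost integrated over $[0,T]$.

Take the solution of Lemma 1 for $n_t\equiv1$. A lone bidder faces $u(z,\emptyset)=\mu(z)$, so the auction becomes the **posted-price policy** that charges
$$p(z):=P(\mu(z))$$
at net inventory level $z$. After a sale it orders up to $Y(z-1)$, and it compensates backlogged buyers at rate $w$.

**Theorem 6.1** *Let arrivals be Poisson, and let the values and costs satisfy Assumptions 1–3. Every mechanism satisfies $\Pi_T\le gT+M$. Under the posted-price policy it is an equilibrium for each customer to buy on arrival if her value exceeds the price and to leave otherwise, and then $\Pi_T=gT+O(1)$. In particular, with a fixed ordering cost, a stationary $(s,S,p)$ policy is optimal among all mechanisms.*

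**Proof.** Let $\sigma_1<\sigma_2<\cdots$ be the arrival times, let $\sigma_0=0$, and let $N$ be the number of arrivals by time $T$. Given a mechanism, regard $[\sigma_t,\sigma_{t+1})\cap[0,T]$ as period $t$. Merge the orders within each period, which does not raise their cost. Let $I_t$ and $W_t$ be the stock and the pool at the end of the period.

Let $\mathcal F_t$ record $\sigma_{t+1}$ and everything before it. The next score is independent of $\mathcal F_t$, and $N$ is a stopping time with mean $T$. Since Poisson arrivals see time averages (Wolff [17]), the expected holding and waiting cost over $[0,T]$ is
$$E\Big\{\sum_{t=0}^{N-1}\big(h(I_t)+w|W_t|\big)\Big\}.$$
The proof of Lemma 5 is unchanged. Proposition 1 then gives $\Pi_T\le gT+M$, as in Theorem 4.1.

Under the posted-price policy, a waiting customer sees the level move from $z$ to $z'=Y(z-d(z,C))$ at the arrivals of other customers, which occur at rate one. By (2), Lemma 2(c) and Theorem 3.1,
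$$E\{(p(z)-p(z'))^+\}\le E\{(\mu(z)-u(z,C))^+\}\le w .$$
Her surplus $(v-p)^+$ less her accumulated waiting cost is therefore a supermartingale, and she cannot gain by waiting. Delivery within a bounded expected time follows as in Theorem 5.1. Equality in Lemma 5, together with (13) and Dynkin's formula for the finite inventory chain, gives $\Pi_T=gT+O(1)$. ∎

By Lemma 1(b), this price falls, at least weakly, as the backlog grows. Customers can foresee the fall, but it is too slow to repay their waiting. The next result shows that the hazard rate condition cannot be dropped from this conclusion.

**Proposition 2** *Let $F$ satisfy Assumption 1. Suppose that its hazard rate is continuously differentiable near a point $v_0$ with $J(v_0)\ge0$, and has a negative derivative at $v_0$. Then there is a fixed cost instance with Poisson arrivals in which deciding on arrival is not an equilibrium of the posted-price policy.*

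**Proof.** There is a constant $\lambda\in(0,1)$ with $J'\le\lambda$ near $v_0$. Let $c=J(v_0)$ and $\theta=1-F(v_0)$. Take $k=2w/\theta$ and $h(I)=2kI$, with $w$ small. By (6), $S=0$. The function $H(y):=\Pr(\xi>y)$ is continuous and nonincreasing, and $H(0)=\theta$.

By Lemma 1, $0\le\mu(-1)\le\mu(0)\le k$. From (3),
$$\mu(0)-u(0,\{\xi\})=(\xi-\mu(-1))^+-(\xi-\mu(0))^+ .$$
The equality case of Theorem 3.1 therefore reads
$$\int_{\mu(-1)}^{\mu(0)}H(y)\,dy=w-e(-1).\tag{14}$$
If the policy ordered at level $-1$, we would have $\mu(-1)=0$ and $\mu(0)=k$. The left side of (14) would be at least $kH(k)$, which exceeds $w$ for small $w$. So the policy does not order at $-1$, and $e(-1)=0$. Equation (14) now gives $\mu(0)-\mu(-1)\ge w/\theta$. For small $w$ both prices are close to $v_0$, and hence
$$p(0)-p(-1)\ge\frac{w}{\lambda\theta}.$$

A customer with value $p(0)$ who arrives at level $0$ earns zero by deciding at once. Suppose instead that she waits for the next arrival and buys if that customer does. Her expected payoff is at least
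$$\frac{H(k)\,w}{\lambda\theta}-w,$$
which is positive for small $w$. By continuity, all values near $p(0)$ strictly prefer to wait. ∎

## 7 Additive Demand Case

Inequality (12) has a counterpart in the additive model of Chen and Simchi-Levi [6], under both of their criteria. The notation of this section is independent of Sections 2–6.

Inventory is real valued, and the discount factor is $\gamma\in(0,1]$, where $\gamma=1$ denotes average profit. The fixed cost is $k>0$, the unit cost is $c\ge0$, and $h$ is a convex holding and backlog cost. Demand at price $p\in[\underline p,\bar p]$ is $D(p)+\beta_t$, with $\beta_t$ independent, identically distributed and of mean zero. We impose Assumptions 1 and 2 of [6], and suppose that demand is bounded below by a positive constant. Let
$$\hat R(d)=(D^{-1}(d)-c)d,\qquad \Gamma(z)=E\{h(z-\beta)\}+(1-\gamma)cz .$$
The function $\hat R$ is concave and $\Gamma$ is convex.

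We use Lemmas 4 and 6 of [6] and the proof of Theorem 3.1 there. They provide the levels $s<S$ and the expected demand function $d(x)$ of an optimal policy, a constant $c^\gamma$, and a function $\psi$, with the following properties.

(i) For all $x$ and all feasible $d$,
$$\psi(x)\ge\hat R(d)-\Gamma(x-d)-c^\gamma+\gamma E\{\psi(x-d-\beta)\},$$
with equality when $x>s$ and $d=d(x)$.

(ii) $\psi(x)=0$ for $x\le s$, $\psi(x)\ge0$ for $x\le S$, and $S$ maximizes $\psi$.

(iii) $x-d(x)$ is nondecreasing for $x>s$.

**Theorem 7.1** *In this setting, suppose that $D$ is log-concave and continuously differentiable with $D'<0$, that $\Gamma$ is differentiable, and that all slopes of $h$ are at least $-b$, where $b>0$. Then the prices of the optimal $(s,S,p)$ policy above satisfy*
$$\gamma E\{(p_t-p_{t+1})^+\mid\mathcal F_t\}\le b,$$
*where $\mathcal F_t$ is the history when $p_t$ is set. Consider a customer of negligible size who discounts at $\gamma$, obtains $v-p_t$ from a purchase in period $t$, and pays at least $b$ for each period she postpones. She cannot gain by postponing.*

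**Proof.** Starting from $x_0=x$, let $z_t=x_t-d(x_t)$ and $x_{t+1}=z_t-\beta_t$ until the first time $\tau$ at which $x_\tau\le s$. This time is bounded. Define
$$m(x):=-E\Big\{\sum_{t<\tau}\gamma^t\Gamma'(z_t)\Big\},\qquad N(x):=E\Big\{\sum_{t<\tau}\gamma^t\Big\}.$$
Both vanish for $x\le s$.

Let $x>s$. Start instead from $x+\varepsilon$, choose expected demand $d$ in the first period, and use the original quantities $d(x_t)$ in the later periods before $\tau$. This shifts the subsequent path by $\delta=\varepsilon+d(x)-d$. If $|\delta|\le S-s$, then $\psi(x_\tau+\delta)\ge0$, and iterating (i) gives
$$\psi(x+\varepsilon)-\psi(x)\ge\hat R(d)-\hat R(d(x))-E\Big\{\sum_{t<\tau}\gamma^t\big(\Gamma(z_t+\delta)-\Gamma(z_t)\big)\Big\}.$$

Taking $x=S$, $d=d(S)$ and small $\varepsilon$ of either sign shows that $m(S)=0$. Taking $\varepsilon=0$ shows that the right side, which is concave in $d$, has a local maximum at $d(x)$. By the first-order condition, $d(x)$ maximizes $\hat R(d)-m(x)d$.

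It follows that the price in a period that starts at level $x$ maximizes $(p-c-m(x))D(p)$. This includes $x\le s$, where $m(x)=0=m(S)$. The maximizer is the inverse of $p+D(p)/D'(p)$ evaluated at $c+m(x)$, truncated to $[\underline p,\bar p]$. By log-concavity it is a nondecreasing, 1-Lipschitz function of $m(x)$.

Now write $m=bN-L$, where
$$L(x)=E\Big\{\sum_{t<\tau}\gamma^t(\Gamma'(z_t)+b)\Big\}.$$
By (iii), two paths driven by the same shocks remain ordered until the lower one stops. Since $\Gamma'+b$ is nonnegative and nondecreasing, both $N$ and $L$ are nondecreasing.

Let $x>s$ be the level after ordering in some period, and let $x'\le x$ be the level at the start of the next. Then
$$\gamma(m(x)-m(x'))^+\le\gamma b\,(N(x)-N(x'))\le b\,(N(x)-\gamma N(x')).$$
The last expression has mean $b$, because $N(x)=1+\gamma E\{N(x')\}$. This proves the inequality. The statement about the customer follows by optional stopping, as in Theorem 5.1. ∎

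The condition on the customer is met when the backlog cost is the compensation she requires for waiting. Theorem 7.1 says that the policy of [6] keeps its demand when customers look ahead. It does not compare that policy with other mechanisms.

## 8 Concluding Remarks

Under stationary data, zero lead time, a common waiting cost and a nondecreasing hazard rate, forward-looking behavior leaves the firm's optimal average profit unchanged in the models of Sections 5 and 6. The firm gains nothing from hiding its inventory, from keeping customers undecided, or from withholding stock from those it has accepted. With Poisson arrivals and a fixed ordering cost, an $(s,S,p)$ policy is an optimal mechanism.

The stationary infinite horizon matters. Consider a planner with two periods, a fixed cost of $2$ and $w=0.1$. A customer with score $1$ arrives in the first period. With probability $1/2$, a customer with score $3$ arrives in the second. Deciding about the first customer at once yields at most $0.5$. Keeping her, and serving her only if the second customer comes, yields $0.9$.

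Our mechanism design results assume that the order is placed after the period's bids are seen. They do not cover positive lead times, discounting, or waiting costs that vary across customers as in [9]. Theorem 7.1 does not cover multiplicative demand. We have also not determined the optimal mechanism with private arrival dates when the hazard rate condition fails, although the upper bound $g$ remains valid in that case.
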